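# When Is Majorization-Minimization for the Fused Lasso Dimension-Free?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorization-minimization (MM) algorithm for the fused lasso, known in imaging as lagged diffusivity, has been observed to need about the same number of iterations at every dimension. We prove a form of this observation for the unmodified algorithm and determine its limits. For every design matrix and penalty graph, the relative error after $r$ iterations is of order $1/r$, up to a logarithm, following a burn-in inversely proportional to the perturbation constant. On lattices we obtain a rate that is uniform under refinement of the grid, even for discontinuous solutions. The same argument proves convergence in the continuum. Both qualifications are necessary. Deleting a vanishing fraction of the edges of a lattice can force $p^{1/3-o(1)}$ iterations for every value of the perturbation. When the perturbation is tiny, the algorithm can stall for polynomially many iterations even on a chain with the identity design.

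**keywords:** fused lasso regression; majorization-minimization algorithm; lagged diffusivity; mesh independence; iteration complexity.

## 1 Introduction

Fused lasso regression (FLR) estimates $\beta\in\mathbb R^p$ by minimizing

$$f(\beta)=\tfrac12\|y-X\beta\|_2^2+\lambda_1\sum_{j}|\beta_j|+\lambda_2\sum_{(j,k)\in E}|\beta_j-\beta_k|, \tag{1}$$

where $E$ is the edge set of a graph. The case $X=I$ is the fused lasso signal approximator (FLSA).

Yu, Won, Lee, Lim and Yoon (2015), following Hunter and Li (2005), solve (1) by an MM algorithm. Each iteration replaces every term $|z|$ by $z^2/\{2(|z^{\rm old}|+\epsilon)\}$ and solves a linear system. Their main empirical finding is that the iteration count hardly depends on the design, the dimension, the regularization parameters or the graph. Their theory gives convergence without a rate.

Image denoising shows the difficulty. If a fixed image is sampled on a $q\times q$ grid, then $\lambda_2$ must grow like $q$ to give the same estimate, and $\epsilon$ must shrink like $1/q$ to keep the same bias. The solution still has jumps of order one. The ratio of the largest to the smallest weight is therefore unbounded, and rates derived from that ratio deteriorate as $q$ grows.

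In this paper we establish which parts of the empirical finding hold in the worst case.

1. **The design is harmless.** Theorem 1 gives a rate with no condition on $X$, on the graph or on sparsity. It holds for every nonnegative convex loss, and in that generality its burn-in is of optimal order.
2. **On lattices, the dimension and $\lambda_2$ are harmless.** Theorem 2 gives error $O(\log r/r)$ for the perturbed objective, uniformly under grid refinement. The exponent is optimal. With a suitable $\epsilon$, the error per coefficient for (1) itself is $O(\log r/\sqrt r)$.
3. **The graph matters.** Theorem 3 exhibits a subgraph of the two-dimensional lattice on which every choice of $\epsilon$ needs $p^{1/3-o(1)}$ iterations to reach constant accuracy.
4. **The perturbation matters.** Theorem 4 shows that any dimension-free bound must depend polynomially on $1/\epsilon$, even for the standard FLSA and for image denoising.

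Section 2 reviews earlier analyses. Section 3 treats general designs and graphs, and Section 4 treats lattices. Section 5 gives the two lower bounds, and Section 6 concludes. Lemmas and propositions are proved in the Appendix. The letters $c$ and $C$ denote positive absolute constants.

## 2 Review of the existing analyses

### 2.1 The unmodified iteration

**Lagged diffusivity.** Vogel and Oman (1996) introduced the iteration for total variation denoising. Dobson and Vogel (1997) and Chan and Mulet (1999) proved convergence for a fixed discretization. The latter obtain a linear rate whose constant depends on that discretization.

**Reweighted least squares.** Beck (2015) proved a bound of order $R^2/(\epsilon r)$, where $R$ is the diameter of a level set. Balancing it against the smoothing bias gives $r^{-1/2}$, with constants that grow under grid refinement. Daubechies et al. (2010) and Kümmerle et al. (2021) obtain linear rates for sparse recovery, using an adaptive perturbation and a null space property of the design.

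### 2.2 Modified iterations

**Truncated weights.** Chambolle and Lions (1997) prove convergence in function space when the weights are cut off both above and below. Diening et al. (2020) give rates for such a scheme when the energy has superlinear growth, which excludes total variation.

**Damped and thresholded weights.** Straszak and Vishnoi (2016) analyze a damped iteration for basis pursuit. Ene and Vladu (2019) use a different weight update to reach constant accuracy in $\tilde O(m^{1/3})$ iterations, where $m$ is the number of $\ell_1$ terms.

**Fixed metrics.** Jacobs et al. (2019) prove a grid-independent rate for a preconditioned primal-dual method. We do not claim that MM is faster than that method.

### 2.3 Summary

To our knowledge, no earlier rate for the unmodified iteration is uniform under grid refinement, and no polynomial lower bound was known for it in the FLSA.

We borrow four ideas.

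- The potential in Lemma 1 adapts the relative entropy used for slime-mold dynamics; see Straszak and Vishnoi (2016).
- Comparison with a mollified minimizer is used by Jacobs et al. (2019).
- The graph in Theorem 3 is in the spirit of the tight example of Christiano et al. (2011), in which a single edge competes with a long, wide conductor.
- Lemma 5 uses the taut string picture of Davies and Kovac (2001).

## 3 MM algorithm with general design and penalty

### 3.1 MM algorithm

Write $f=\ell+P$, where $P(\beta)=\sum_e\lambda_e|z_e(\beta)|$ and each $z_e$ is linear. In (1), $z_e$ is a coefficient or a difference of two coefficients. In this section $\ell$ may be any finite nonnegative convex function. Put

$$\phi(z)=|z|-\epsilon\log(1+|z|/\epsilon),\qquad P_\epsilon=\sum_e\lambda_e\phi(z_e),\qquad f_\epsilon=\ell+P_\epsilon .$$

The MM algorithm is

$$\beta^{(r+1)}\in\arg\min_\beta\ \ell(\beta)+\sum_e\lambda_e\frac{z_e(\beta)^2}{2w_e^{(r)}},\qquad w_e^{(r)}=|z_e(\beta^{(r)})|+\epsilon. \tag{2}$$

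We assume the minimum is attained, as it always is for (1). Since $\phi$ is concave in $z^2$, the objective in (2), plus a constant, majorizes $f_\epsilon$ and touches it at $\beta^{(r)}$. For $X=I$, the default starting point of Yu et al. is $\beta^{(0)}=y$.

Let $\Lambda=\sum_e\lambda_e$. The inequality $\log(1+t)\le\log r+t/r$ gives $f-f_\epsilon\le\Lambda\epsilon\log r+f/r$. Hence

$$0\le f-f_\epsilon\le 2\Lambda\epsilon\log r+2f_\epsilon/r\qquad\text{for every } r\ge2. \tag{3}$$

### 3.2 Convergence

We compare the iterates with an arbitrary vector $\gamma$. Fix a number

$$K\ge\max_e|z_e(\gamma)|/\epsilon,$$

and put $G_r=f_\epsilon(\beta^{(r)})-f_\epsilon(\gamma)$.

The weights in (2) change multiplicatively, which suggests a logarithmic potential. They can change by large factors in one step, so that potential need not decrease. The next lemma shows that the decrease of $f_\epsilon$ pays for the failure.

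**Lemma 1.** *The sequence $G_r$ is nonincreasing. There is a function $\Phi$ with $0\le\Phi(\beta)\le P_\epsilon(\beta)+P(\gamma)\log(1+K)$ such that*

$$G_{r+1}\le\Phi(\beta^{(r)})-\Phi(\beta^{(r+1)})+K(G_r-G_{r+1}).$$

*Proof.* See Appendix A.1.

**Theorem 1.** *For every starting point, every $\gamma$ and every $r\ge1$,*

$$f_\epsilon(\beta^{(r)})-f_\epsilon(\gamma)\le\frac{4\{1+\log(1+K)\}}{r}\,f(\gamma)+2^{-\lfloor r/(2K+6)\rfloor}f_\epsilon(\beta^{(0)}).$$

*Proof.* Let $A=\{1+\log(1+K)\}f(\gamma)$. Since $\ell\ge0$, we have $\Phi(\beta^{(j)})\le G_j+A$. Summing Lemma 1 over $s\ge1$ steps and using monotonicity gives

$$(s+K)G_{j+s}\le(K+1)G_j+A\le(K+1)U_j+2A, \tag{4}$$

where $U_j=\max\{0,\,G_j-A/(K+1)\}$.

For $s=\lceil K\rceil+2$ we have $s+K\ge2(K+1)$, so (4) yields $U_{j+s}\le U_j/2$. Thus

$$U_{\lfloor r/2\rfloor}\le2^{-\lfloor r/(2K+6)\rfloor}f_\epsilon(\beta^{(0)}).$$

Now apply (4) with $j=\lfloor r/2\rfloor$ and $s=\lceil r/2\rceil$. This gives $G_r\le U_{\lfloor r/2\rfloor}+4A/r$. ∎

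We shall use the following special case. If $r\ge2$ and $K=r/(4\log r)$ is admissible, then

$$f_\epsilon(\beta^{(r)})-f_\epsilon(\gamma)\le C\,\frac{f(\gamma)\log r+f_\epsilon(\beta^{(0)})}{r}. \tag{5}$$

**Corollary 1.** *Let $\hat\beta$ minimize $f$, let $Z>0$ bound all $|z_e(\hat\beta)|$, and take $\epsilon=4Z\log r/r$. Then*

$$f(\beta^{(r)})-f(\hat\beta)\le C\,\frac{\log^2r}{r}\,\{f(\beta^{(0)})+Z\Lambda\}.$$

*Proof.* Combine (5) for $\gamma=\hat\beta$ with (3). ∎

Thus plain MM attains the rate $1/r$, up to logarithms, with no momentum and no condition number of $X$. The burn-in of order $K$ in Theorem 1 cannot be shortened.

**Proposition 1.** *For every small $\epsilon$ there are a convex loss $\ell\ge0$ and a starting point such that, with $P(\beta)=\|\beta\|_1$,*

$$f(\beta^{(0)})\le3f(\mathbf 1)\qquad\text{and}\qquad f_\epsilon(\beta^{(r)})\ge(1+c)f(\mathbf 1)\quad\text{for all } r\le c/\epsilon .$$

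*Proof.* See Appendix A.2.

## 4 Dimension-free convergence on lattices

### 4.1 Lattices of any size

Let $E$ be the nearest-neighbor graph of a box in $\mathbb Z^d$. We take $\lambda_1=0$, as in image denoising, and write ${\rm TV}(\gamma)=\sum_e|z_e(\gamma)|$.

A minimizer with jumps has $K$ of order $1/\epsilon$, which grows as the grid is refined. On a lattice, the jumps can be spread out with no increase in the penalty.

**Lemma 2.** *Suppose the entries of $\gamma$ lie in an interval of length $B$. For each integer $s\ge0$ there is a vector $\gamma_s$, with entries in the same interval, such that*

$$P(\gamma_s)\le P(\gamma),\quad P_\epsilon(\gamma_s)\le P_\epsilon(\gamma),\quad \max_e|z_e(\gamma_s)|\le\frac{B}{2s+1},\quad\|\gamma_s-\gamma\|_1\le s\,{\rm TV}(\gamma).$$

*Proof.* See Appendix A.3.

**Theorem 2.** *Consider (1) on a lattice, with $\lambda_1=0$, $\lambda_2>0$ and any design $X\ne0$. Let the entries of $\gamma$ lie in an interval of length $B>0$, and put*

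$$\Gamma=\|X^T(X\gamma-y)\|_\infty+\tfrac12B\|X\|_2^2,\qquad\kappa=\frac{B\Gamma}{\lambda_2\epsilon}.$$

*Then, for every starting point and every $r\ge2$,*

$$f_\epsilon(\beta^{(r)})-f_\epsilon(\gamma)\le C\,\frac{(1+\kappa)f(\gamma)\log r+f_\epsilon(\beta^{(0)})}{r}.$$

*Proof.* Let $\delta=4\kappa\log r/r$ and $s=\lfloor\delta\lambda_2/\Gamma\rfloor$. Expanding the squared loss and using $\|\gamma_s-\gamma\|_\infty\le B$,

$$\ell(\gamma_s)-\ell(\gamma)\le\Gamma\|\gamma_s-\gamma\|_1\le\delta\lambda_2{\rm TV}(\gamma)\le\delta f(\gamma).$$

Hence $f_\epsilon(\gamma_s)\le f_\epsilon(\gamma)+\delta f(\gamma)$ and $f(\gamma_s)\le(1+\delta)f(\gamma)$. Since $2s+1\ge\delta\lambda_2/\Gamma$, we also have

$$\max_e|z_e(\gamma_s)|/\epsilon\le\kappa/\delta=r/(4\log r).$$

Applying (5) to $\gamma_s$ completes the proof. ∎

The factor $\kappa$ depends on $\lambda_2$ and $\epsilon$ only through the product $\mu=\lambda_2\epsilon$. This product is exactly what stays fixed under grid refinement.

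**Corollary 2.** *Let $X=I$, $\|y\|_\infty\le1$ and $\mu\le1/d$, and start from $\beta^{(0)}=0$. For every lattice, every $\lambda_2>0$ and every $r\ge2$,*

$$\frac{f_\epsilon(\beta^{(r)})-\min f_\epsilon}{p}\le\frac{C\log r}{\mu r}.$$

*If $r\ge d$ and $\mu=(dr)^{-1/2}$, then*

$$\frac{\|\beta^{(r)}-\hat\beta\|_2^2}{2p}\le\frac{f(\beta^{(r)})-f(\hat\beta)}{p}\le C\sqrt{\frac dr}\,\log r .$$

*From $\beta^{(0)}=y$, the same bounds hold after $\lceil\log_2\log_2(4+d\lambda_2)\rceil$ extra iterations.*

*Proof.* Let $\gamma$ minimize $f_\epsilon$. Truncation to $[-1,1]$ does not increase $f_\epsilon$, so $\|\gamma\|_\infty\le1$. With $B=2$ we get $\kappa\le6/\mu$. Also $\Lambda\epsilon\le d\mu p\le p$ and $f_\epsilon(\gamma)\le f(0)\le p/2$, so (3) gives $f(\gamma)\le3p$. Theorem 2 now gives the first bound. The second follows from (3) and strong convexity.

For the start $y$, let $\beta$ and $\beta'$ be consecutive iterates. Comparison with the zero vector in (2) gives

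$$\ell(\beta')\le p/2,\qquad\sum_e\lambda_2z_e(\beta')^2/w_e\le p .$$

By the Cauchy–Schwarz inequality, $P(\beta')^2\le p\{P(\beta)+p\}$. Thus $P(\beta)\le2tp$ with $t\ge1$ implies $P(\beta')\le2\sqrt t\,p$. Initially $P(y)\le2d\lambda_2p$. After the stated number of iterations, therefore, $f\le5p$, and we apply Theorem 2 from that point. ∎

No dimension-free rate can be faster than $1/r$.

**Proposition 2.** *For every $r\ge1$ there is an FLSA on a chain, with $p=48r$, $\lambda_1=0$, $\lambda_2=p/4$ and $\|y\|_\infty=1$, that has the following property. If $\beta^{(0)}=0$ and $\mu\le1/\{32(1+\log p)\}$, then both $f_\epsilon(\beta^{(r)})-\min f_\epsilon$ and $f(\beta^{(r)})-\min f$ are at least $cp/r$.*

*Proof.* See Appendix A.4.

At the largest permitted $\mu$, this matches the first bound of Corollary 2 to within a factor of order $\log^2r$.

### 4.2 Lagged diffusivity in the continuum

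Lemma 1 also holds for vector-valued $z_e$, with $|\cdot|$ the Euclidean norm. It holds as well for the smoothing of Vogel and Oman,

$$\phi(z)=\sqrt{|z|^2+\epsilon^2}-\epsilon,\qquad w=\sqrt{|z|^2+\epsilon^2}. \tag{6}$$

Both variants are verified in Appendix A.1. They allow us to dispense with the grid.

Let $\Omega=(0,1)^d$, let $\|y\|_\infty\le1$, and let $u_*$ minimize

$$\mathcal F(u)=\tfrac12\|u-y\|_{L^2}^2+\lambda\int_\Omega\phi(Du)$$

over $BV\cap L^2$, with $\phi$ as in (6). The singular part of $Du$ is counted by its mass. Starting from $u_0=0$, let $w_r=(|\nabla u_r|^2+\epsilon^2)^{1/2}$, and let $u_{r+1}$ minimize

$$\tfrac12\|u-y\|_{L^2}^2+\lambda\int_\Omega|\nabla u|^2/(2w_r)$$

over $W^{1,1}\cap L^2$.

**Corollary 3.** *The iterates exist, and for $r\ge2$,*

$$\tfrac12\|u_r-u_*\|_{L^2}^2\le\mathcal F(u_r)-\mathcal F(u_*)\le C(d,\lambda\epsilon)\,\frac{\log r}{r}.$$

*Proof.* If $w_r\in L^1$, then $\|\nabla u\|_{L^1}^2\le\|w_r\|_{L^1}\int|\nabla u|^2/w_r$. The functions of finite weighted energy therefore form a Hilbert space. So $u_{r+1}$ exists and $w_{r+1}\in L^1$. This space contains $u_r$ and all Lipschitz functions. Consequently the proofs of Lemma 1 and Theorem 1 apply to Lipschitz $\gamma$, with integrals in place of sums.

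By truncation, $|u_*|\le1$. Let $\gamma_s$ be the average of the even periodic extension of $u_*$ over translations in $[-s,s]^d$. Jensen's inequality shows that the penalty does not increase. Moreover,

$$|\nabla\gamma_s|\le\sqrt d/s,\qquad\|\gamma_s-u_*\|_{L^1}\le\sqrt d\,s\,|Du_*|(\Omega),\qquad\lambda|Du_*|(\Omega)\le\tfrac12+\lambda\epsilon .$$

Apply (5) with $s=4\sqrt d\log r/(\epsilon r)$, as in the proof of Theorem 2. ∎

## 5 Worst-case studies

Both examples in this section have $X=I$ and bounded data.

### 5.1 A lattice with missing edges

Let $k$ be a large multiple of 8. Take the lattice with $2k$ rows and $2k^2$ columns, so that $p=4k^3$. Divide its right half into $R=k/4$ *blocks* of $4k$ consecutive columns, numbered from left to right.

Delete all edges between rows $k$ and $k+1$, except for one *rung* in each block. Only $O(p^{2/3})$ edges are deleted. Put $y=1$ on the upper left quarter, $y=-1$ on the lower left quarter, and $y=0$ on the right half. Let $\lambda_1=0$ and $\lambda_2=k^2$.

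The solution separates the two halves along the rungs. The next lemma says that MM opens only a few rungs per iteration.

**Lemma 3.** *There is an integer $s=O(\log^{3/2}k)$ with the following property. Let $\beta$ be odd under the reflection that exchanges the upper and lower halves, and suppose $|z_e(\beta)|\le\epsilon$ on the subgraph induced by blocks $j,\dots,R$. Then the next iterate $\beta'$ is odd. On the subgraph induced by blocks $j+s,\dots,R$, it satisfies $|z_e(\beta')|\le\epsilon/p$ and $|\beta'_v|\le1/8$.*

*Proof.* See Appendix A.5.

**Theorem 3.** *Start MM on this instance from $y$ or from $0$. For every $\epsilon>0$,*

$$\|\beta^{(r)}-\hat\beta\|_2^2\ge p/64\qquad\text{for all } r\le c\,p^{1/3}/\log^{3/2}p .$$

*The same holds for any varying perturbations that satisfy $\epsilon_{r+1}\ge\epsilon_r/p$.*

*Proof.* We claim that $\hat\beta=3/8$ on the upper half and $-3/8$ on the lower half. By symmetry, the optimality condition asks for a flow in the upper half with three properties:

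- the supply at each vertex $v$ is $(y_v-3/8)/k^2$;
- one unit leaves through each rung;
- every edge carries at most one unit.

The total supply is $k/4=R$, as required. The total flow between consecutive columns lies in $[0,5k/8]$, and we divide it equally among the $k$ rows. In a column containing a rung, each row sends $1/k$ vertically to that rung. This flow proves the claim.

Both starting points vanish on the right half. By Lemma 3 and induction, $|\beta_v^{(r)}|\le1/8$ on blocks $1+rs,\dots,R$. While $rs\le R/2$, a quarter of the coordinates have error at least $1/4$. ∎

With the deleted edges restored, the same data are covered by Corollary 2.

### 5.2 Standard FLSA with a tiny perturbation

Yu et al. use $\epsilon$ only as a numerical safeguard. The next theorem shows that a tiny value gives up dimension-free convergence.

**Theorem 4.** *For every large even $T$ there are an FLSA on a chain, with $p\le2T^5$, $\lambda_1=\lambda_2=1$ and $\|y\|_\infty\le4$, and a starting point in $[0,1]^p$, such that*

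$$\|\beta^{(r)}-\hat\beta\|_2^2\ge10^{-6}p\qquad\text{for all } r\le T\text{ and all } 0<\epsilon\le T^{-C}.$$

*The same error per coefficient occurs on the full $p\times p$ lattice, with $\lambda_1=0$, $\lambda_2=1$ and a starting point bounded by one.*

The mechanism is as follows. A small difference is multiplied at each iteration by the current through its edge. We give many edges a mean current of $1.01$, so they ought to open. A small part of the chain acts as a clock and adds about $\pm0.4$ to all these currents in alternation. Since $1.41\times0.61<1$, the edges remain closed.

**The instance.** Put $\alpha=0.4$, $\sigma_j=(-1)^{j-1}$ and

$$L=24\log T,\quad H=2\lceil200L\rceil,\quad n=\lceil T/H\rceil+4,$$

$$M=T^3,\quad N=T^5,\quad p=N+nM,\quad\tau=p^{-5}.$$

Asymptotic notation refers to $T\to\infty$. We assume

$$(T+1)2^{3H}\epsilon\le\tau^2, \tag{7}$$

which follows from $\epsilon\le T^{-C}$ for a large enough $C$.

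Edge $i$ has difference $z_i=\beta_{i+1}-\beta_i$ and weight $w_i=|z_i|+\epsilon$. Let $g_j=N+(j-1)M$. We call edges $g_1,\dots,g_n$ *gates*, and we put $S=\{i:0.99N\le i<N\}$. Define

$$b_{g_j}=(1-\alpha)\sigma_j\quad(j\le n),\qquad b_i=1.01(-1)^i\quad(i\in S),$$

and $b_i=0$ for all other $0\le i\le p$. The data are $y_i=1+b_{i-1}-b_i$.

We describe a vector $\beta$ by the partial sums $Y_i=\sum_{l\le i}(\beta_l/\tau-1)$. The starting point is the one whose $Y$ linearly interpolates

$$Y_0=0,\qquad Y_{g_j}=-\sigma_j\alpha H(j-1),\quad j=1,\dots,n+1 .$$

Finally, define the excess currents

$$I_i^{(t)}=z_i^{(t)}/w_i^{(t-1)}-b_i,\qquad I_0^{(t)}=I_p^{(t)}=0 .$$

Call time $t$ *regular* if the following hold:

- **(R1)** $|\beta_i^{(t)}/\tau-1|\le(T+t)/M$ for all $i$;
- **(R2)** $\sigma_jz_{g_j}^{(t)}\ge0$ at every gate;
- **(R3)** $w_i^{(t)}\le\tau^2$ at every other edge.

Time $0$ is regular by construction, and $w_i^{(0)}=\epsilon$ away from the gates.

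**Lemma 4.** *If $t\le T$ and time $t-1$ is regular, then (R1) and (R2) hold at time $t$. Moreover, uniformly in $i$,*

$$|I_i^{(t)}|\le\alpha+O(p^{-3}),\qquad Y_i^{(t)}-Y_i^{(t-1)}=I_i^{(t)}+o(1/T),$$

*and $|I_i^{(t)}-I_N^{(t)}|\le0.01$ for $i\in S$.*

*Proof.* See Appendix A.6.

Let $\Delta$ be the continuous triangle wave given by $\Delta(t)=\sigma_j\{t-(j-1)H\}$ when $|t-(j-1)H|\le H/2$.

**Lemma 5.** *If $t\le T$ and all times before $t$ are regular, then*

$$\Big|\sum_{s=1}^tI_N^{(s)}-\alpha\Delta(t)\Big|\le4L .$$

*Proof.* See Appendix A.7.

*Proof of Theorem 4.* We show by induction that every $t\le T$ is regular. By Lemma 4, only (R3) needs proof. Recall that

$$w_i^{(s)}=|b_i+I_i^{(s)}|\,w_i^{(s-1)}+\epsilon .$$

If $b_i=0$, the multiplier is at most $1/2$, so $w_i^{(t)}\le2\epsilon$. If $i\in S$, the multiplier is at most

$$\rho_s=1.02+(-1)^iI_N^{(s)}\in[\tfrac12,2].$$

Consider a half-period, that is, $H$ consecutive steps on which $\Delta$ has slope $\sigma_j$, ending no later than $t$. Lemma 5 gives $\sum(\alpha-\sigma_jI_N^{(s)})\le8L$ over these steps. Each summand is at least $-O(p^{-3})$, so

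$$\sum|I_N^{(s)}-\alpha\sigma_j|\le9L .$$

The logarithm is 2-Lipschitz on $[\frac12,2]$. Over two consecutive half-periods, therefore,

$$\sum\log\rho_s\le H\log(1.02^2-0.4^2)+36L\le-0.12H+36L<0 .$$

Any interval of steps consists of such pairs and at most $3H$ other steps. Hence $w_i^{(t)}\le(T+1)2^{3H}\epsilon$, and (7) gives (R3).

By (R1), all coordinates of all iterates up to time $T$ lie in $[0,2\tau]$. On the other hand, $y_i=3.02$ at $(0.005+o(1))p$ vertices. Each coordinate occurs in at most three penalty terms, so optimality forces $\hat\beta_i\ge0.02$ at these vertices. This proves the bound for the chain.

For the lattice, fill the rows with copies of $y$, and of $\beta^{(0)}$, with signs $+,-,-,+,+,-,-,\dots$. Every row has exactly one neighbor of opposite sign. Edges between equal rows carry no current, and an edge between opposite rows contributes $\beta_i'/(|\beta_i|+\epsilon/2)$ to the linear system.

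The lattice iterates are therefore signed copies of the chain iterates, with $\epsilon/2$ in the lasso weights. The proof of Lemma 4 covers that change. By the same symmetry, the lattice minimizer consists of signed copies of $\hat\beta$. ∎

## 6 Conclusion

We have shown that the MM algorithm for the fused lasso converges at a rate that needs no assumption on the design. On lattices, the rate is uniform in the grid size and in $\lambda_2$, provided that the product $\lambda_2\epsilon$ is set according to the desired accuracy. The algorithm is not dimension-free on general graphs, and it is not dimension-free on chains or lattices when $\epsilon$ is negligible.

Two gaps remain. For the unperturbed objective on lattices, the best uniform rate lies between $r^{-1/2}$ and $r^{-1}$, up to logarithms, and we have not determined it. Theorem 4 uses a warm start and very large constants. We do not know whether it also holds from the default start $\beta^{(0)}=y$.

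## Appendix A. Proofs

### A.1 Proof of Lemma 1

Let $\beta$ and $\beta'$ be consecutive iterates. We suppress the index $e$ and write

$$z=z_e(\beta),\quad z'=z_e(\beta'),\quad a=z_e(\gamma),\quad w=|z|+\epsilon,\quad w'=|z'|+\epsilon,\quad v=|a|+\epsilon .$$

Optimality in (2) and convexity of $\ell$ give, for every $\gamma$,

$$\ell(\beta')-\ell(\gamma)\le\sum\lambda\,\frac{z'(a-z')}{w}. \tag{8}$$

Use (8) with $\beta$ in place of $\gamma$, and add the majorization $\phi(z')-\phi(z)\le(z'^2-z^2)/(2w)$. This yields

$$f_\epsilon(\beta)-f_\epsilon(\beta')\ge\sum\lambda\frac{(z'-z)^2}{2w}\ge\sum\lambda\frac{(w'-w)^2}{2w}. \tag{9}$$

Put $g(t)=(v-t)(t-\epsilon)$. We have $z'(a-z')\le g(w')$. Also, by $\log x\le x-1$,

$$\phi(z')-\phi(a)=w'-v+\epsilon\log(v/w')\le-g(w')/w'.$$

Thus (8) implies

$$f_\epsilon(\beta')-f_\epsilon(\gamma)\le\sum\lambda\,g(w')\Big(\frac1w-\frac1{w'}\Big)=\sum\lambda\int_w^{w'}\frac{g(w')}{t^2}\,dt. \tag{10}$$

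Define

$$\Phi(\beta)=\sum\lambda\int_w^vg(t)\,t^{-2}dt .$$

Each integral is nonnegative. If $w\ge v$, it is at most $\int_v^w(1-\epsilon/t)\,dt\le\phi(z)$. If $w\le v$, it is at most $|a|\log(v/\epsilon)$. This gives the stated bounds on $\Phi$.

Next, $g(w')-g(t)=(w'-t)(v+\epsilon-w'-t)$, and the last factor is at most $|a|$ because $w',t\ge\epsilon$. The oriented measure $(w'-t)\,dt$ from $w$ to $w'$ is nonnegative. With $\rho=w'/w$, we obtain

$$\int_w^{w'}\frac{g(w')-g(t)}{t^2}\,dt\le|a|(\rho-1-\log\rho)\le\frac{|a|(\rho-1)^2}{2\min(1,\rho)}\le K\,\frac{(w'-w)^2}{2w}.$$

Insert this in (10) and apply (9). This proves the lemma.

For vector-valued $z_e$, read the products as inner products. For the smoothing (6), take $v=(|a|^2+\epsilon^2)^{1/2}$ and $g(t)=(v-t)t$. The Cauchy–Schwarz inequality gives $z'\cdot(a-z')\le g(w')$, and $\phi(z')-\phi(a)=-g(w')/w'$. The factor $v+\epsilon-w'-t$ becomes $v-w'-t\le|a|$. The integral defining $\Phi$ is at most $w-v\le\phi(z)$ if $w\ge v$, and at most $|a|\log(v/\epsilon)$ otherwise. All other steps are unchanged. ∎

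### A.2 Proof of Proposition 1

We prescribe the iterates and then fit a loss to them.

Define a path $\pi(t)\in\mathbb R^2$ for $t\in\mathbb Z$. For $t<0$ it alternates between $(\theta,0)$ and $(0,\theta)$, where $\theta=4\epsilon/(1+\epsilon)$. For $t\ge0$ it equals $(x_t,x_t)$. Put, coordinatewise,

$$\xi(t)=\frac{\pi(t)}{\pi(t-1)+\epsilon}+\pi(t)-2 .$$

The two entries of $\xi(t)$ sum to zero for $t<0$. Choose $x_0\in(0,4\epsilon)$ so that this also holds at $t=0$. For $t\ge1$ let $x_t=2(x_{t-1}+\epsilon)/(1+x_{t-1}+\epsilon)$, so that $\xi(t)=0$. All entries of $\xi$ are $O(1)$.

The sequence $x_t$ increases to $1+O(\epsilon)$. It enters $[\frac14,\frac12]$ at a time $O(\log(1/\epsilon))$, and its next increment is at least $1/10$.

Let $T=\lfloor c_0/\epsilon\rfloor$. Use pairs of coordinates indexed by $-T\le j\le2T$, so that $p=6T+2$. Let pair $j$ of $\beta^{(r)}$ be $\pi(r-j)$, and let pair $j$ of $\xi^{(r)}$ be $\xi(r-j)$. Then

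$$\|\beta^{(r)}-\beta^{(s)}\|_2\ge1/10\qquad(0\le r<s\le T).$$

The entries of a pair differ by at most $4\epsilon$. Hence $\langle\xi^{(r)},\beta^{(s)}\rangle=O(c_0)$ for all $r,s$, while $\langle\xi^{(r)},\mathbf 1\rangle=0$.

Let $\ell_0(\beta)=\frac12\|\beta-2\cdot\mathbf 1\|_2^2$. Define $\ell=\max(0,a_1,\dots,a_T)$, where

$$a_r(\beta)=\ell_0(\beta)-\tfrac12\|\beta-\beta^{(r)}\|_2^2-\langle\xi^{(r)},\beta-\beta^{(r)}\rangle .$$

Each $a_r$ is affine, with gradient $-\beta^{(r)}/(\beta^{(r-1)}+\epsilon)$. For small $c_0$, the maximum at $\beta^{(r)}$ is attained by $a_r$. So the prescribed vectors are the MM iterates, and $\ell=\ell_0$ at $\beta^{(1)},\dots,\beta^{(T)}$.

For $\beta\ge0$ we have $\ell_0(\beta)+\|\beta\|_1=\frac32p+\frac12\|\beta-\mathbf 1\|_2^2$. Therefore

$$p\le f(\mathbf 1)\le\tfrac32p+O(1),\qquad f(\beta^{(0)})\le2p+O(1).$$

At time $T$, at least $2T$ coordinates are $O(\epsilon)$. Thus $f_\epsilon(\beta^{(T)})\ge\frac32p+(1-o(1))T$ as $\epsilon\to0$. Monotonicity gives the same bound at earlier times. ∎

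### A.3 Proof of Lemma 2

Reflect $\gamma$ evenly across the faces of the box. This gives a function on a discrete torus made of $2^d$ copies of the box, with zero difference on every edge that crosses a mirror.

Average this function over translations in $\{-s,\dots,s\}^d$. The average has the same mirror symmetries. Let $\gamma_s$ be its restriction to the box.

Jensen's inequality on the torus gives the two penalty bounds. The difference of adjacent moving averages telescopes, and so is at most $B/(2s+1)$. A translation by $h$ changes the function in $\ell_1$ by at most $\sum_i|h_i|\,{\rm TV}_i$, where ${\rm TV}_i$ is its variation in direction $i$. Dividing by $2^d$ gives the last bound. ∎

### A.4 Proof of Proposition 2

Let $n=p/2$. Put $y_i=-1$ for $i\le n$ and $y_i=1$ for $i>n$, so that $\hat\beta=y/2$. The assumption on $\mu$ reads $p\epsilon(1+\log p)\le1/8$.

Let $D$ be the difference matrix and $W$ the diagonal matrix of the old weights. The currents $u_i=(\beta_{i+1}-\beta_i)/w_i$ of a new iterate $\beta$ solve $(W+\lambda_2DD^T)u=Dy$. This matrix has a nonnegative inverse, so $u\ge0$. Each iterate is thus nondecreasing, odd about the center, and bounded by one. Moreover,

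$$u_i=\frac2n\sum_{l>i}(1-\beta_l)\qquad(i\ge n). \tag{11}$$

In particular $u_n$ is the largest current, and $2\beta_p\le u_n\sum w_i\le3u_n$. Since also $u_n\ge2(1-\beta_p)$, we get $u_n\ge1/2$. By (11), $u_{n+j}\ge(1-\frac1{2r})u_n$ for $j\le3$.

Induction from the constant initial weights gives

$$z_{n+j}^{(r)}\ge\Big(1-\frac1{2r}\Big)^rz_n^{(r)}\ge\tfrac12z_n^{(r)}\qquad(j=1,2,3).$$

Hence $1\ge\beta_{n+4}^{(r)}\ge2z_n^{(r)}=4\beta_{n+1}^{(r)}$.

Now let $\beta$ minimize $f_\epsilon$. It is an odd fixed point of the iteration, so (11) and $u_n\ge1/2$ hold for it too, and $u_n<1$. By (11), its mean over the right half exceeds $1/2$. Because $1-\beta_l$ is nonincreasing,

$$1-u_{n+j}\ge u_n-u_{n+j}\ge ju_n/n\ge j/p .$$

Thus $z_{n+j}=\epsilon u_{n+j}/(1-u_{n+j})\le p\epsilon/j$. These differences sum to at most $1/8$, so $\beta_{n+1}\ge3/8$.

Both minimizers therefore differ from $\beta^{(r)}$ by at least $1/8$ in coordinates $n$ and $n+1$. By strong convexity, both gaps are at least $1/64$. ∎

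### A.5 Proof of Lemma 3

The new iterate solves

$$\beta_v'-y_v+\lambda_2\sum_{u\sim v}(\beta_v'-\beta_u')/w_{uv}=0. \tag{12}$$

It is odd by uniqueness, and $|\beta'|\le1$ by the maximum principle. Summing (12) over a superlevel set of $\beta'$ shows that $\lambda_2|z_e'|/w_e\le2p$ on every edge.

Let $\mathcal E_i$ be the sum of $z_e'^2$ over the subgraph induced by blocks $i,\dots,R$, with $\mathcal E_{R+1}=0$. For $i\ge j$ the weights on this subgraph lie in $[\epsilon,2\epsilon]$. Hence

$$\mathcal E_j\le Cp^3\min(1,\epsilon)^2 .$$

Effective resistances in a $k\times4k$ grid are $O(\log k)$. The same is true in a block, which consists of two such grids joined by an edge. Applying this to a vertex and its mirror image gives

$$\max_{v\in\text{block }i}\beta_v'^2\le C\log k\,(\mathcal E_i-\mathcal E_{i+1}). \tag{13}$$

For $i\ge j$, let $\chi$ be zero up to the first column of block $i$, one from its last column on, and linear in between. Multiply (12) by $\chi_v\beta_v'$ and sum. Since $\chi y=0$,

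$$\sum_e\frac{\bar\chi_e\,z_e'^2}{w_e}\le\sum_e\frac{|z_e'|\,|\bar\beta_e'|\,|z_e(\chi)|}{w_e},$$

where a bar denotes the mean over the two ends of an edge.

The sum on the right has $O(k^2)$ nonzero terms, all in block $i$, and $|z_e(\chi)|=O(1/k)$. The Cauchy–Schwarz inequality and (13) yield

$$\mathcal E_{i+1}\le C\sqrt{\log k}\,(\mathcal E_i-\mathcal E_{i+1}).$$

So the energy falls by a factor $1-c/\sqrt{\log k}$ per block. For some $s=O(\log^{3/2}k)$, we get $\mathcal E_{j+s}\le p^{-2}\min(1,\epsilon)^2$. Together with (13), this proves both claims. ∎

### A.6 Proof of Lemma 4

Unprimed quantities refer to time $t-1$, primed ones to time $t$, and $I=I^{(t)}$. The linear system of the MM step is

$$\beta_i'=h_i(1+I_i-I_{i-1}),\qquad h_i=\Big(1+\frac1{\beta_i+\epsilon}\Big)^{-1}=\beta_i+O(\tau^2). \tag{14}$$

We use only the last estimate for $h_i$, which also holds with $\epsilon/2$ in place of $\epsilon$.

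Let $(\mathcal LI)_i=h_i(I_i-I_{i-1})-h_{i+1}(I_{i+1}-I_i)$, with zero boundary values. Take differences in (14) and substitute $z_i'=w_i(b_i+I_i)$. This gives

$$(\mathcal L+W)I=z-Wb+O(\tau^2),\qquad W={\rm diag}(w_i).$$

By (R2), the right side is $\alpha\sigma_jw_{g_j}+O(\tau^2)$ at gate $g_j$. By (R3), it is $O(\tau^2)$ elsewhere.

Let $I^*$, with zero boundary values, solve

$$(\mathcal LI^*)_{g_j}=w_{g_j}(\alpha\sigma_j-I_{g_j}^*)\ \text{ at the gates},\qquad(\mathcal LI^*)_i=0\ \text{ elsewhere}.$$

The maximum principle gives $|I^*|\le\alpha$. Hence every entry of $(\mathcal L+W)(I-I^*)$ is $O(\tau^2)$. The entries of $(\mathcal L+W)^{-1}$ are nonnegative and bounded by those of $\mathcal L^{-1}$, which are at most $\sum_i1/h_i=O(p/\tau)$. Therefore

$$\|I-I^*\|_\infty=O(p^2\tau)=O(p^{-3}).$$

This proves the bound on $|I_i|$. It also gives $\sigma_j(b_{g_j}+I_{g_j})\ge1-2\alpha-o(1)>0$, which is (R2).

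The gates divide the chain into $n+1$ segments, each of length at least $M$. On each segment $h_i(I_i^*-I_{i-1}^*)$ is constant, and $h_i/\tau=1+O(T/M)$. It follows that

$$|I_i-I_{i-1}|\le\frac{2\alpha+o(1)}{M},\qquad\sum_i|I_i-I_{i-1}|=O(n),\qquad I_i=\frac iNI_N+o(1)\quad(i\le N).$$

The first estimate and (14) give $|\beta_i'-\beta_i|\le\tau/M$, which proves (R1). The third gives the claim about $S$. Finally, summing (14) and using the second estimate,

$$Y_i'-Y_i=I_i+O(p\tau)+O(nT/M)=I_i+o(1/T).\qquad∎$$

### A.7 Proof of Lemma 5

Quantities without a superscript refer to time $t$. Put

$$V_j=\sigma_jY_{g_j},\qquad c_j=\alpha\{t-(j-1)H\}.$$

Lemma 4 and the initial condition give, for $j\le n$,

$$V_j=c_j+\sum_{s=1}^t\big(\sigma_jI_{g_j}^{(s)}-\alpha\big)+o(1)\le c_j+o(1). \tag{15}$$

In particular $Y_N=\sum_sI_N^{(s)}+o(1)$, and $|Y_N|\le T$.

**Open gates nearly attain the bound (15).** Call gate $j$ *open* if $|z_{g_j}|\ge\tau p^{-3}$. The weights of a gate satisfy

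$$w^{(s)}=\big(1-\alpha+\sigma_jI_{g_j}^{(s)}\big)w^{(s-1)}+\epsilon\le\big(1+O(p^{-3})\big)w^{(s-1)}+\epsilon .$$

By (7), an open gate therefore had weight at least $\tau p^{-3}/3$ at all earlier times. Its initial weight is at most $\tau$. Using $\log x\le x-1$,

$$-3\log p\le\log\frac{w^{(t)}}{w^{(0)}}\le\sum_{s=1}^t\big(\sigma_jI_{g_j}^{(s)}-\alpha\big)+o(1).$$

Consequently,

$$V_j\ge c_j-L\qquad\text{at every open gate.} \tag{16}$$

**The sequence $Y$ bends only at open gates.** Its second difference at $i$ is $z_i/\tau$. This is $O(p^{-3})$ except at open gates, because $|z_i|\le2\tau^2$ away from the gates. Also $g_j/N=1+o(1/T)$. Summing twice from $Y_0=0$ gives

$$Y_{g_j}=Y_N+\sum_{l<j,\ l\text{ open}}(g_j-g_l)\,z_{g_l}/\tau+o(1). \tag{17}$$

**The first open gate.** Suppose $j\ge2$ and no gate before $j$ is open. Then (17) gives $V_{j-1}+V_j=o(1)$, and (15) gives

$$c_j\ge-\alpha H/2-o(1). \tag{18}$$

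For $j=1$ this inequality is immediate. Since $c_{n-2}\le-\alpha H$, there is a first open gate $l$, with $l\le n-3$. It satisfies (18).

Gate $l+1$ is also open. Otherwise (17), (R2) and (16) would give $V_{l+2}\ge V_l-o(1)\ge c_l-L-o(1)$. This contradicts (15), because $c_{l+2}=c_l-2\alpha H$.

By (17) and (R2), $V_l+V_{l+1}\le o(1)$. Applying (16) at both gates yields $c_l\le\alpha H/2+L+o(1)$. Together with (18),

$$|c_l|\le\alpha H/2+L+o(1).$$

As functions of $t$, both $\sigma_lc_l$ and $\alpha\Delta(t)$ are $\alpha$-Lipschitz, and they agree when $|c_l|\le\alpha H/2$. At the present time they therefore differ by at most $2L+o(1)$. Finally, (15)–(17) give $|Y_N-\sigma_lc_l|\le L+o(1)$. Hence

$$\Big|\sum_{s=1}^tI_N^{(s)}-\alpha\Delta(t)\Big|\le3L+o(1)\le4L .\qquad∎$$
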